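\documentclass[aps,prd,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\id}{\mathbf{id}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tcE}{{\tilde{\mathcal{E}}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\tbt}{{\tilde{\mathbf{t}}}}
\newcommand{\bomega}{{\boldsymbol{\omega}}}
\newcommand{\bgamma}{{\boldsymbol{\gamma}}}
\newcommand{\brho}{{\boldsymbol{\rho}}}
\newcommand{\tbrho}{{\tilde{\boldsymbol{\rho}}}}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Proof of the Continuum Limit of Linearized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Cai, Cheng, Craig, and Craig that the Linearized Optimal Transport (LOT) approximation converges to a transport metric as the reference event is refined. If each reference particle chooses two destinations independently, the squared LOT distance becomes a combination of three two-point correlators, and a single compactness argument gives the limit of all three. This removes the separate upper and lower bounds of the original proof, along with its use of weak convergence in varying $L^2$ spaces, and requires no approximation of the transport maps. The theorem is obtained in full: in any dimension, for measures with finite second moments, and for arbitrary choices of optimal plans.
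\end{abstract}

\maketitle

\section{Introduction \label{sec:intro}}

Why does linearized optimal transport have a continuum limit? The method describes a collider event by recording, for each particle of a reference event, the average position to which an optimal plan sends its energy. Such conditional averages behave poorly under limits: two plans can be close as measures while their averages are far apart in $L^2$. Convergence of the plans therefore seems to be only half of an answer.

Optimal transport entered collider physics through the Energy Mover's Distance \cite{KMT}. To lower its cost, Cai, Cheng, Craig, and Craig \cite{CCCC} adopted the Linearized Optimal Transport (LOT) approximation of \cite{Wang}. Their main theorem \cite[Proposition 1]{CCCC} says that LOT converges to a true metric whenever the reference and the two events converge in the 2-Wasserstein distance, provided that the limiting reference gives no mass to small sets. The underlying averages, known as barycentric projections, have also been studied in their own right. Their convergence is discussed for linear programming schemes in \cite{OR}, and has been established on manifolds in \cite{SS}, for discretizations of compact spaces in \cite{Frungillo}, and for empirical measures in \cite{Peyre,DGS}, with rates in \cite{DGS} under regularity assumptions.

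However, the proofs we know that reach the generality of \cite{CCCC} have two stages. The first shows that the plans converge, and the second transfers this convergence to the averages. In \cite{CCCC}, the second stage consists of an upper bound from Jensen's inequality and a lower bound from a semicontinuity theorem for vector fields converging weakly with respect to varying measures \cite[Theorem 5.4.4]{AGS}. One can instead approximate the limiting transport maps by continuous functions, as in the theory of $TL^p$ spaces \cite{GTS}, at the price of a second limit.

In this paper, we show that the second stage can be omitted. A product of two averages is the average of a product of independent samples. The inner product of two LOT embeddings is thus the integral of a fixed quadratic polynomial against a single measure, and the first stage already gives its limit. Since the two embeddings are allowed to coincide, this also gives the limits of their norms, and hence of their distance. The only result we use about the structure of optimal plans is the Brenier--McCann theorem, which is needed to state the conclusion. In particular, the stability of optimal plans is proved along the way.

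The individual devices are classical. Writing a squared conditional mean in terms of two conditionally independent samples is the ``pick-freeze'' identity of sensitivity analysis \cite{Sobol,Janon}. The closest use of it that we know is by Ansari and Fuchs \cite[Section 4.2]{AF}, who deduce continuity of the Sobol' index from weak convergence of the pair of samples. Identifying a limit by compactness and uniqueness is the usual stability argument of optimal transport, and it is applied to measures on triples of points in \cite{CCCC}. Our contribution is the observation that, for the right choice of measure on triples, this argument proves the entire theorem.

We begin in Section \ref{sec:lot} by recalling the LOT approximation and the convergence theorem in the language of collider events. In Section \ref{sec:corr} we explain the idea of the proof for finitely many particles and compare it with the alternatives, and we conclude in Section \ref{sec:conc}. The general statement and its complete proof are in the Appendix, which can be read on its own.

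\section{Linearized Optimal Transport \label{sec:lot}}

An event $\E$ consists of particles with positions $x_j$ and energies $E_j$, normalized so that $\sum_j E_j = 1$. Fix a reference event $\R$, with positions $y_i$ and energies $R_i>0$. A \emph{transport plan} from $\R$ to $\E$ is a nonnegative matrix $r_{ij}$ with row sums $R_i$ and column sums $E_j$. It is \emph{optimal} if it attains the minimum in
\begin{align}
W_2^2(\R,\E) = \min_{r} \sum_{ij} r_{ij} |y_i - x_j|^2 .
\end{align}
An optimal plan assigns to $\E$ the \emph{LOT coordinates}
\begin{align}
z_i = \frac{1}{R_i} \sum_j r_{ij} x_j .
\end{align}
If a second event $\tcE$ has positions $\tilde x_k$, optimal plan $\tilde r_{ik}$, and coordinates $\tilde z_i$, one sets
\begin{align} \label{LOTdiscrete}
LOT_{r,\tilde r}(\E,\tcE) = \left( \sum_i R_i |z_i - \tilde z_i|^2 \right)^{1/2} .
\end{align}

This quantity depends on the plans and can vanish for distinct events. Both defects disappear when $\R$ is a measure with a density. The optimal plans are then unique and send each point $y$ to single destinations $\bt_\R^\E(y)$ and $\bt_\R^\tcE(y)$, which define the \emph{transport metric with base $\R$},
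\begin{align} \label{W2R}
W_{2,\R}(\E,\tcE) = \left( \int |\bt_\R^\E - \bt_\R^\tcE|^2 \, d\R \right)^{1/2} .
\end{align}
The theorem of \cite{CCCC} connects the two notions. If $\R^N$, $\E^N$, $\tcE^N$ converge in $W_2$ to $\R$, $\E$, $\tcE$, and $\R$ has a density or, more generally, gives no mass to small sets, then for all choices of optimal plans,
\begin{align} \label{mainlimit}
\lim_{N \to +\infty} LOT_{r^N,\tilde r^N}(\E^N,\tcE^N) = W_{2,\R}(\E,\tcE) .
\end{align}
This is Proposition \ref{mainprop} of the Appendix, where none of the measures need be discrete. Corollary \ref{gridcor} treats the uniform grids used for jet tagging.

\section{Two-Point Correlators with LOT \label{sec:corr}}

Select reference particle $i$ with probability $R_i$. Let it choose a destination $j$ in $\E$ with probability $r_{ij}/R_i$ and, independently, a destination $k$ in $\tcE$ with probability $\tilde r_{ik}/R_i$. The triple $(i,j,k)$ then has probability $\omega_{ijk} = r_{ij} \tilde r_{ik}/R_i$, and the correlator of the two destinations factorizes:
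\begin{align} \label{corr}
C(r,\tilde r) := \sum_{ijk} \omega_{ijk} \, x_j \cdot \tilde x_k = \sum_i R_i \, z_i \cdot \tilde z_i .
\end{align}
Expanding the square in (\ref{LOTdiscrete}) gives
\begin{align} \label{polar}
LOT_{r,\tilde r}(\E,\tcE)^2 = C(r,r) - 2 C(r,\tilde r) + C(\tilde r,\tilde r) .
\end{align}
Note that the two destinations are drawn independently even in $C(r,r)$, where they come from the same plan.

The advantage of (\ref{corr}) is that $C$ is linear in $\omega$ and involves no conditional averages. In any limit of the distributions $\omega$, each destination is still optimally coupled to the reference point $y$, so the two destinations must be $\bt_\R^\E(y)$ and $\bt_\R^\tcE(y)$. We never need to ask whether independence survives the limit. The correlator tends to $\int \bt_\R^\E \cdot \bt_\R^\tcE \, d\R$, the other two terms of (\ref{polar}) are special cases, and (\ref{mainlimit}) follows.

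For example, divide $[-1,1]^2$ into $N \times N$ equal cells, with $N$ odd, and place a reference particle of energy $1/N^2$ at the center of each. Let $\E$ have two equal prongs at $(\pm 1,0)$, and let $\tcE$ be a single particle at the origin, so that only $C(r,r)$ contributes to (\ref{polar}). One optimal plan splits each particle of the middle column evenly and sends every other particle to the nearer prong. The product of the two destinations averages to $0$ on the middle column and equals $1$ elsewhere. Thus $LOT^2 = 1 - 1/N$, which tends to $W_{2,\R}^2 = 1$.

\begin{table}[t]
\caption{Ingredients of three proofs of (\ref{mainlimit}): the original, the approximation argument described in the text, and ours.}
\label{tab:compare}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Ingredient} & \cite{CCCC} & Approx. & Here \\
\hline
Compactness and uniqueness & yes & yes & yes \\
Limits of quadratic integrals & yes & yes & yes \\
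\hline
Jensen estimate of the averages & yes & yes & no \\
Weak limits of vector fields & yes & no & no \\
Semicontinuity in varying $L^2$ & yes & no & no \\
Density of continuous maps & no & yes & no \\
\hline
\end{tabular}
\end{table}

Table \ref{tab:compare} compares this proof with the original and with the shortest alternative we know, an approximation argument in the style of \cite{GTS}. The latter first proves that the plans converge in $W_2$. It then picks a bounded continuous $g$ close to $\bt_\R^\E$ in $L^2(\R)$ and passes to the limit in the Jensen estimate
\begin{align*}
\sum_i R_i |z_i - g(y_i)|^2 \leq \sum_{ij} r_{ij} |x_j - g(y_i)|^2 .
\end{align*}
Finally, it does the same for $\tcE$, applies the triangle inequality, and removes the approximations. All three proofs share the first two rows of the table. In ours, the remaining rows are replaced by the identities (\ref{corr}) and (\ref{polar}). The second row is also lighter, since we only need limits of integrals of dot products, and these follow from the positivity of $|u \pm v|^2$.

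\section{Conclusion \label{sec:conc}}

We have derived the continuum limit of the LOT approximation from the convergence of a single two-point correlator. The argument has the full scope of the theorem in \cite{CCCC}, with no assumption of bounded support, higher moments, or regularity of the maps. It uses the hypothesis on the reference only to know that the two limiting optimal plans are unique and do not split mass.

Like the original proof, ours relies on compactness and gives no rate of convergence. Equation (\ref{polar}) reduces the question of rates to the same question for the correlator, which may be a convenient starting point for deciding how fine a reference jet needs to be.

\appendix*
\section{From correlators to the transport metric \label{app:proof}}

We first fix notation and list the background facts we use. Let $\cP_2(\Rd)$ be the set of Borel probability measures $\mu$ on $\Rd$ with $M_2(\mu) := \int |x|^2 d\mu < +\infty$. For $\mu,\nu \in \cP_2(\Rd)$,
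\begin{align*}
W_2^2(\mu,\nu) = \min_{\bgamma} \int |x_1 - x_2|^2 \, d\bgamma(x_1,x_2) ,
\end{align*}
where $\bgamma$ ranges over probability measures with marginals $\mu$ and $\nu$. The set of minimizers is $\Gamma_0(\mu,\nu)$. We write $\#$ for push-forward and $\pi^{i,j}$ for the projection $(x_1,x_2,x_3) \mapsto (x_i,x_j)$. Measures converge \emph{narrowly} if the integrals of all bounded continuous functions converge. We need three textbook facts about probability measures on Euclidean space.
\begin{enumerate}
\item[(i)] $W_2$ is a metric. If $\mu^N \to \mu$ in $W_2$, then $\mu^N \to \mu$ narrowly and $M_2(\mu^N) \to M_2(\mu)$ \cite[Theorems 7.3 and 7.12]{Villani}.
\item[(ii)] A sequence with bounded second moments has a subsequence converging narrowly to a probability measure. (This is Chebyshev's inequality and Prokhorov's theorem \cite[Theorem 5.1]{Billingsley}.)
\item[(iii)] If $\mu^N \to \mu$ narrowly and $f \geq 0$ is continuous, then $\int f d\mu \leq \liminf_N \int f d\mu^N$. (Test against $\min\{f,K\}$ and let $K \to +\infty$.)
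\end{enumerate}

We say that $\R \in \cP_2(\Rd)$ \emph{gives no mass to small sets} if it vanishes on every Borel set of finite $(d-1)$-dimensional Hausdorff measure. For such $\R$ and any $\E \in \cP_2(\Rd)$, the Brenier--McCann theorem \cite{Brenier,McCann}, in the form given in \cite{Gigli}, provides a Borel map $\bt_\R^\E$ such that
\begin{align} \label{brenier}
\Gamma_0(\R,\E) = \left\{ (\id \times \bt_\R^\E) \# \R \right\} .
\end{align}
These are the maps that define $W_{2,\R}$ in (\ref{W2R}).

For arbitrary $\R,\E \in \cP_2(\Rd)$ and $\brho \in \Gamma_0(\R,\E)$, let $\brho_{x_1}$ be the conditional law of $x_2$ given $x_1$ under $\brho$, and let $z_\brho(x_1) = \int x_2 \, d\brho_{x_1}(x_2)$ be its mean. Given also $\tbrho \in \Gamma_0(\R,\tcE)$, the general form of (\ref{LOTdiscrete}) is
\begin{align} \label{LOTgeneral}
LOT_{\brho,\tbrho}(\E,\tcE) = \left( \int |z_\brho - z_\tbrho|^2 \, d\R \right)^{1/2} .
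\end{align}
In \cite{CCCC}, the difference $z_\brho - z_\tbrho$ is written as $\int (x_2 - x_3) \, d\bomega_{x_1}$, where $\bomega$ is a measure with $\pi^{1,2}\#\bomega = \brho$ and $\pi^{1,3}\#\bomega = \tbrho$. The two expressions agree for every such $\bomega$, because the conditional law $\bomega_{x_1}$ has marginals $\brho_{x_1}$ and $\tbrho_{x_1}$ for $\R$-almost every $x_1$.

\begin{prop}[{\cite[Proposition 1]{CCCC}}] \label{mainprop}
Suppose that $\R^N \to \R$, $\E^N \to \E$, and $\tcE^N \to \tcE$ in $(\cP_2(\Rd),W_2)$, and that $\R$ gives no mass to small sets. Then, for all $\brho^N \in \Gamma_0(\R^N,\E^N)$ and $\tbrho^N \in \Gamma_0(\R^N,\tcE^N)$,
\begin{align}
\lim_{N \to +\infty} LOT_{\brho^N,\tbrho^N}(\E^N,\tcE^N) = W_{2,\R}(\E,\tcE) .
\end{align}
\end{prop}

\begin{proof}
Write $z^N = z_{\brho^N}$, $\tilde z^N = z_{\tbrho^N}$, $\bt = \bt_\R^\E$, and $\tbt = \bt_\R^\tcE$. It suffices to prove that the hypotheses imply
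\begin{align} \label{goal}
\int z^N \cdot \tilde z^N \, d\R^N \to \int \bt \cdot \tbt \, d\R .
\end{align}
Indeed, the two sequences of plans may coincide, so (\ref{goal}) also applies to the pairs $(\brho^N,\brho^N)$ and $(\tbrho^N,\tbrho^N)$. It therefore gives the limit of the integral of each term in $|z^N - \tilde z^N|^2 = |z^N|^2 - 2 z^N \cdot \tilde z^N + |\tilde z^N|^2$.

Define a probability measure on $(\Rd)^3$ by
\begin{align*}
d\bomega^N = d\brho^N_{x_1}(x_2) \, d\tbrho^N_{x_1}(x_3) \, d\R^N(x_1) ,
\end{align*}
so that $\pi^{1,2}\#\bomega^N = \brho^N$ and $\pi^{1,3}\#\bomega^N = \tbrho^N$. Its second moment is $M_2(\R^N) + M_2(\E^N) + M_2(\tcE^N)$, which is bounded by (i). In particular, Fubini's theorem applies and gives
\begin{align} \label{fubini}
\int z^N \cdot \tilde z^N \, d\R^N = \int x_2 \cdot x_3 \, d\bomega^N .
\end{align}

It is enough to show that every subsequence has a further subsequence satisfying (\ref{goal}), so by (ii) we may assume that $\bomega^N \to \bomega$ narrowly. By (i), the marginals of $\bomega$ are $\R$, $\E$, $\tcE$, and $\int |x_i|^2 d\bomega^N \to \int |x_i|^2 d\bomega < +\infty$ for $i=1,2,3$. Applying (iii) to $|x_i \pm x_j|^2$ and cancelling these convergent terms, we find
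\begin{align*}
\pm \int x_i \cdot x_j \, d\bomega \leq \liminf_{N \to +\infty} \left( \pm \int x_i \cdot x_j \, d\bomega^N \right) .
\end{align*}
The two signs together give, for all $i,j$,
\begin{align} \label{moments}
\int x_i \cdot x_j \, d\bomega^N \to \int x_i \cdot x_j \, d\bomega .
\end{align}

By (\ref{moments}), the optimality of $\brho^N$, and the triangle inequality for $W_2$,
\begin{align*}
\int |x_1 - x_2|^2 d\bomega = \lim_{N \to +\infty} W_2^2(\R^N,\E^N) = W_2^2(\R,\E) .
\end{align*}
Thus $\pi^{1,2}\#\bomega$ is optimal, and (\ref{brenier}) shows that $x_2 = \bt(x_1)$ holds $\bomega$-almost everywhere. In the same way, $x_3 = \tbt(x_1)$. Hence $\int x_2 \cdot x_3 \, d\bomega = \int \bt \cdot \tbt \, d\R$, and (\ref{goal}) follows from (\ref{fubini}) and (\ref{moments}).
\end{proof}

\begin{cor}[{\cite[Corollary 1]{CCCC}}] \label{gridcor}
Let $\R$ be the uniform probability measure on a rectangle $\Omega \subset \mathbb{R}^2$. Divide $\Omega$ into an $N \times N$ grid of equal cells, and let $\R^N$ place mass $1/N^2$ at one point of each closed cell. Then, for all $\E,\tcE \in \cP_2(\mathbb{R}^2)$, $\brho^N \in \Gamma_0(\R^N,\E)$, and $\tbrho^N \in \Gamma_0(\R^N,\tcE)$,
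\begin{align}
\lim_{N \to +\infty} LOT_{\brho^N,\tbrho^N}(\E,\tcE) = W_{2,\R}(\E,\tcE) .
\end{align}
\end{cor}

\begin{proof}
Moving the mass of each cell to its chosen point shows that $W_2(\R^N,\R) \leq \mathrm{diam}(\Omega)/N$. Since $\R$ has a density, it gives no mass to small sets, and Proposition \ref{mainprop} applies with $\E^N = \E$ and $\tcE^N = \tcE$.
\end{proof}

\end{document}
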